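# CENTERED HUBER GUIDANCE: EXACT LIMITS OF TABULAR VALUE LEARNING AT CONSTANT GUIDANCE WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tabular Q-learning is stable because its backup never enlarges an error. COMPASS adds a convex Huber loss that matches centered action values to frozen completion scores. Its finite-horizon convergence theorem covers exact scores and vanishing guidance weights. We determine how far this guarantee extends to imperfect scores at a constant weight $\beta>0$, for synchronous tabular updates. With at most $m$ actions, a guided backup can enlarge an error by an explicit factor $\Lambda_m(\beta)<3$, which exceeds 1 whenever $m\ge3$. The update has a globally attracting equilibrium for all discounted MDPs and all scores exactly when $\gamma\Lambda_m(\beta)<1$. At $\beta=1$, the critical discount tends to about $0.745$ as $m$ grows. Above the threshold, we construct deterministic MDPs with exact completion scores in which the continuous-time update changes its greedy policy forever from almost every initialization. In undiscounted problems of horizon $H$, estimating the guided equilibrium takes $\Lambda_m(\beta)^{2H}$ samples in the worst case, up to polynomial factors. Finally, a smooth, convex, shift-invariant guidance loss is stable for all weights and discounts if and only if it is submodular.

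## 1 INTRODUCTION

A value learner can be helped by scores that compare the actions available at a state. COMPASS (Anonymous, 2026) obtains such scores from rollouts of a fixed completion policy. It centers the scores and the Q-values over legal actions and penalizes their difference with a Huber loss. Its authors prove convergence to $Q^*$ in finite horizon when the centered scores are exact or their weight tends to zero.

With imperfect scores at a constant weight, some bias is unavoidable. One might still expect the learner to settle at its biased answer as reliably as ordinary Q-learning settles at $Q^*$. The values are tabular, and the added loss is convex with a bounded gradient.

Consider three actions and weight $\beta=1$. Let the first action be greedy, and let only the second have a residual in the quadratic part of the Huber loss. Perturb the three Bellman targets by $(w,w,-w)$ for a small $w>0$. The loss pushes the second value back down, and centering turns this into an upward push on the other two. Their Huber gradients are saturated and do not resist. The fitted values move by

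$$\left(\tfrac{17}{15}w,\ \tfrac{11}{15}w,\ -\tfrac{13}{15}w\right).$$

The greedy value has moved farther than any target. The preceding state can then enlarge the error again.

We find the largest possible amplification and show that it determines both the discount threshold for stability and the exponential cost of sampling in finite horizon. The counterexamples above the threshold use the exact completion advantages of a deterministic policy, so collecting more completions would not remove them. We then characterize the smooth losses that avoid the problem. One of them agrees with the COMPASS loss on all small residuals.

## 2 RELATED WORK

**Value guidance.** COMPASS is the starting point of this paper. For constant weights, its appendix bounds the limiting distance to $Q^*$. Its discrete-time analysis uses a Euclidean estimate that loses a factor $\sqrt m$ per stage. We show that the exact per-stage amplification is below 3. Golowich & Moitra (2022) and Cheng et al. (2021) analyze other ways of using prior values. Lee (2026) studies action centering in tabular dueling Q-learning, and Yang & Huang (2026) study when old comparisons remain usable after a policy update. Our subject is the stability of the loss that consumes the comparisons.

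**Expansive backups.** Nonexpansive backups give convergent value iteration (Littman & Szepesvári, 1996). Gordon (1995) showed that function approximators which exaggerate differences between targets can destroy convergence. The closest tabular precedent is Asadi & Littman (2017), who exhibit multiple fixed points for the Boltzmann backup and propose a nonexpansive replacement. Here the Bellman target keeps its ordinary maximum, and the expansion comes from a convex auxiliary loss. We obtain an exact threshold, nonconvergence with a unique equilibrium, and a sample lower bound.

**Tools from dynamics and analysis.** The connection between submodular energies and maximum-norm contraction is known from nonlinear Dirichlet forms (Cipriani & Grillo, 2003; Brigati & Hartarsky, 2022). The sufficiency half of Theorem 4 applies that idea. We also use the established ideas of polyhedral Lyapunov functions (Molchanov & Pyatnitskiy, 1989), oscillation in long negative-feedback loops (Tyson & Othmer, 1978), and two-point testing bounds (Tsybakov, 2009).

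## 3 PROBLEM SETUP

We consider finite MDPs with at most $m$ legal actions per state. Either the discount satisfies $0<\gamma<1$, or the horizon is $H$, the state includes the time index, and $\gamma=1$. Write $V_Q(s)=\max_aQ(s,a)$ and $BQ=r+\gamma PV_Q$.

For a vector $x$ over legal actions, let $\bar x$ be its mean and $Cx=x-\bar x\mathbf 1$. Let $h_\delta$ be the Huber loss with threshold $\delta>0$. Its derivative $\psi$ clips to $[-\delta,\delta]$. Given fixed scores $T$ and a constant $\beta>0$, the tabular COMPASS update is

$$\dot Q=F(Q):=BQ-Q-\beta C\psi\big(C(Q-T)\big).\tag{1}$$

This is Eq. (2) of Anonymous (2026). The *sampled update* performs sweeps $Q\leftarrow Q+\eta_l\widehat F(Q)$, where $\widehat F$ uses one fresh independent successor for every state–action pair.

The *guided backup* of a target vector $y$ at a state is

$$\Pi(y)=\arg\min_x\Big\{\tfrac12\|x-y\|_2^2+\beta\sum_a h_\delta\big([C(x-T)]_a\big)\Big\}.$$

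A table is an equilibrium of (1) exactly when $Q=\Pi(BQ)$ at every state. In finite horizon, backward induction gives a unique equilibrium.

We call $T=Q^\mu$ the *exact completion scores* of a policy $\mu$. COMPASS also permits a Best-of-$K$ statistic and dispersion shrinkage with coefficient $\kappa$. When completion returns are deterministic, these options leave $CT$ unchanged for every $K$ and $\kappa$.

Our results depend on the constant

$$\Lambda=\Lambda_m(\beta)=1+\max_{1\le j\le m}\frac{2\beta(j-1)(m-j)}{m(m+\beta j)},\tag{2}$$

where $j$ is an integer. It equals 1 for $m\le2$ and is nondecreasing in $m$, with

$$\lim_{m\to\infty}\Lambda_m(\beta)=\frac{3\sqrt{1+\beta}-1}{\sqrt{1+\beta}+1}<3.$$

Appendix A.1 verifies these facts.

## 4 CONSTRUCTION

### 4.1 An amplifying state

Fix $m\ge3$ and a maximizer $j$ in (2), so $2\le j\le m-1$. Divide the actions into classes $0,1,2$ of sizes $1$, $m-j$, and $j-1$. A triple denotes a vector that is constant on each class. For a parameter $G\ge\delta/\gamma$, define

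$$v=(-(j-1),0,1),\qquad p=\beta\delta\,C(-1,0,1),\qquad q=-Gv-p/\gamma+\text{const},$$

with the constant chosen so that $q_0=0$. Both $v$ and $p$ have mean zero and increase with the class. Hence $q$ decreases with the class, with gaps at least $G$. For every $L\ge\delta$, we have $\beta C\psi(Lv)=p$.

Near a centered residual $Lv$ with $L>\delta$, only class 1 is in the quadratic region. The auxiliary term then has derivative $\beta CD_1C$, where $D_1=\operatorname{diag}(0,1,0)$. Put

$$\theta=\frac{m-j}{m},\qquad \rho=\frac{j-1}{m},\qquad \alpha=1+\beta(1-\theta),\qquad \chi=(1,1,-1).$$

For $\operatorname{Re}z\ge0$, let $E(z)$ solve $(1+z)E+\beta CD_1CE=\chi$. Centering this equation gives $(CE)_1=2\rho/(z+\alpha)$. Its class-0 coordinate then gives

$$g(z):=E_0(z)=\frac1{1+z}\Big(1+\frac{2\beta\theta\rho}{z+\alpha}\Big),\qquad g(0)=\Lambda.\tag{3}$$

In particular, $E(0)=\big(\Lambda,\ 1-2\beta\rho(1-\theta)/\alpha,\ \Lambda-2\big)$ and $\|E(0)\|_\infty=\Lambda$.

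### 4.2 Two tracks and a completion policy

**States and rewards.** The track states are $(i,\sigma,c)$, with layer $0\le i\le n$, track $\sigma\in\{+,-\}$, and label $c\in\{0,1,2\}$. Each has $m$ actions. The reward vector is $q$ in layer 0 and $q+p$ in the other layers.

For $i\ge1$, an action of class $c'\in\{0,1\}$ leads to $(i-1,\sigma,c')$. An action of class 2 leads to $(i-1,-\sigma,2)$. The current label affects neither rewards nor transitions.

The initial state, called the *root*, has two actions. Action 1 pays $\beta\delta$ and leads to $(n,+,2)$. Action 2 pays $-\beta\delta$ and leads to $(n,-,0)$.

**Two endings.** In the discounted *ring*, every action at $(0,\sigma,c)$ leads to $(n,-\sigma,0)$.

In the finite-horizon *ladder* $M_\zeta$, every such action leads to a state *win* with probability $(1+\sigma\zeta)/2$, and otherwise to *lose*. Win has two terminating actions, with rewards $\delta$ and $-\delta$. Lose has one, with reward $-\delta$. The horizon is $H=n+3$.

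**Completion scores.** The deterministic policy $\mu$ takes a fixed action of class $c$ at $(i,\sigma,c)$, action 1 at the root, and the reward $-\delta$ at win. Set $T=Q^\mu$.

In both endings, completion returns are deterministic and $V^\mu$ is the same on the two tracks. In the ladder, the completion returns do not depend on $\zeta$.

Let $L_0=0$ and $L_{i+1}=\gamma(L_i+G)$, so $L_i\ge\gamma G$ for $i\ge1$. The score vector $T_i$ in layer $i$ satisfies $CT_0=Cq$ and $T_{i+1}=q+p+\gamma T_i$. Since $\gamma Cq=-\gamma Gv-p$, induction gives

$$C(q-T_i)=L_iv,\qquad T(\text{root},2)-T(\text{root},1)=jL_{n+1}.\tag{4}$$

Let $Q^\circ$ equal $q$ at every track state, zero at the root, and the rewards at win and lose. Every track state has value zero under $Q^\circ$. By (4), $Q^\circ$ is an equilibrium in the ring and in $M_0$.

## 5 THEORETICAL ANALYSIS

We treat convergence, oscillation, sample cost, and the choice of loss in that order. All proofs are in Appendix A.

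### 5.1 When constant guidance converges

**Theorem 1 (Amplification and convergence).** For arbitrary fixed scores,

$$\|\Pi(y)-\Pi(y')\|_\infty\le\Lambda\|y-y'\|_\infty .$$

If $\gamma\Lambda<1$, then (1) has a unique equilibrium $Q^\dagger$, and

$$\|Q(t)-Q^\dagger\|_\infty\le\Lambda e^{-(1/\Lambda-\gamma)t}\|Q(0)-Q^\dagger\|_\infty .$$

For $N$ steps of $Q\leftarrow Q+\eta F(Q)$ with $0<\eta\le1/(1+\beta)$, the same bound holds with $(1-\eta(1/\Lambda-\gamma))^N$ in place of the exponential.

By (3), the amplification factor is attained. Convergence needs more than the bound on $\Pi$, because residuals enter and leave the quadratic region while their targets move. The proof constructs one norm that controls all these patterns without losing anything in the constant.

### 5.2 What happens above the threshold

**Theorem 2 (Permanent oscillation).** Let $m\ge3$ and $1/\Lambda<\gamma<1$. For sufficiently large $G$ and $n$, the deterministic ring has the following properties.

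1. Its exact completion scores order every pair of actions as $Q^*$ does, at every state except the root.
2. The update (1) has exactly one equilibrium.
3. From Lebesgue-almost every initialization, the root gap $\Delta=Q(\text{root},1)-Q(\text{root},2)$ satisfies $\liminf_t\Delta(t)<0<\limsup_t\Delta(t)$. The greedy policy alternates forever between an optimal policy and one that loses $2\beta\delta$.

At $\gamma=1/\Lambda$, there are a two-state MDP and scores for which (1) has a continuum of equilibria.

Thus $\gamma\Lambda<1$ is necessary and sufficient for a globally attracting equilibrium on every discounted instance. No transition enters the root, so deleting it leaves the oscillation of the other values intact. Exact guidance cannot be weakened to correctly ordered guidance in a discounted convergence theorem.

### 5.3 From amplification to sample cost

A finite horizon removes the feedback loop, but the amplification still acts on sampling noise.

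**Theorem 3 (Exponential sample cost).** Let $m\ge3$, $H\ge4$, and $\gamma=1$. There are two ladders $M_+$ and $M_-$ with $O(H)$ states, rewards bounded independently of $H$, and identical exact completion scores, such that the following hold.

1. Suppose an estimator knows the rewards and scores and draws at most $N$ transitions at adaptively chosen state–action pairs. If it estimates the equilibrium $Q^\dagger$ to maximum-norm error below $\delta/2$ with probability at least $3/4$ in both ladders, then
$$N\ge\tfrac12\Lambda^{2(H-3)}.$$
2. In $M_+$, the greedy policy of $Q^\dagger$ is optimal. In both $Q^\dagger$ and $Q^*$, the best action leads every alternative by at least $\min\{1,2\beta\}\delta$. Nevertheless, start the sampled update at zero, with any deterministic step sizes in $[0,1]$ and uniform tie-breaking. After $N$ sweeps,
$$\Pr(\text{the greedy policy is optimal})\le\tfrac12+\sqrt{mN}\,\Lambda^{-(H-3)}.$$
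3. On the same $M_+$, the sampled update without guidance finds an optimal policy with probability at least $0.9$ in $O(H\log^2H)$ sweeps, for suitable step sizes. The constant depends on $m$ and $\beta$.

Conversely, consider any horizon-$H$ MDP with at most $m$ actions per state, $S$ state–action pairs, and known rewards bounded by $R$. For any known scores, $\lceil2H^4(R+2\beta\delta)^2\Lambda^{2H}\varepsilon^{-2}\log(8S)\rceil$ samples per pair estimate $Q^\dagger$ to error $\varepsilon$ with probability at least $3/4$.

The base $\Lambda^2$ is therefore exact. Parts 2 and 3 show that guidance can slow learning exponentially even when its equilibrium selects the optimal policy with a constant margin.

Table 1: Rounded values of (2) at $\beta=1$. The catalog in the COMPASS RL4RS experiments has 284 items.

| Actions $m$ | Amplification $\Lambda$ | Critical discount $1/\Lambda$ | Sample factor per stage $\Lambda^2$ |
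|---|---|---|---|
| 2 | 1 | 1 | 1 |
| 3 | 1.133 | 0.882 | 1.284 |
| 10 | 1.267 | 0.789 | 1.604 |
| 284 | 1.340 | 0.746 | 1.796 |
| $\infty$ | 1.343 | 0.745 | 1.804 |

### 5.4 Which guidance losses are stable

Let $\ell:\mathbb R^m\to\mathbb R$ be convex, have a Lipschitz gradient, and satisfy $\ell(x+c\mathbf 1)=\ell(x)$ for all $c$. On MDPs with $m$ actions at every state, consider

$$\dot Q=BQ-Q-\beta\nabla\ell(Q-T).\tag{5}$$

The loss is *submodular* if $\partial_a\ell$ is nonincreasing in $x_b$ whenever $b\ne a$.

**Theorem 4 (Characterization of stable losses).** The update (5) has a globally asymptotically stable equilibrium for every $\beta>0$, every $\gamma<1$, every such MDP, and all scores if and only if $\ell$ is submodular. In that case, trajectories contract in maximum norm at rate $1-\gamma$, and the guided backup is nonexpansive.

**Smoothing does not help.** Let $\ell(x)=\sum_ah([Cx]_a)$, where $h$ is even, convex, and $C^2$ with bounded $h''$. This loss is submodular for all $m$ exactly when $\sup h''\le2\inf h''$ (Appendix A.4). Every nonconstant such $h$ with bounded derivative fails the condition, including pseudo-Huber and log-cosh.

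**A stable replacement.** The pairwise loss

$$\ell(x)=\frac1m\sum_{a<b}h_\delta(x_a-x_b)$$

has $\partial_a\ell(x)=\frac1m\sum_b\psi(x_a-x_b)$. It is submodular, and its gradient has mean zero and entries bounded by $\delta$. When $\max x-\min x\le\delta$, both this loss and the centered Huber loss equal $\frac12\|Cx\|_2^2$. It therefore keeps the local acceleration of action gaps established for COMPASS, and it converges at every discount below 1.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE WORK

**Conclusion.** A centered Huber loss can enlarge Bellman errors by exactly $\Lambda_m(\beta)$. At constant weight, this number fixes the worst-case stability threshold and the base of the finite-horizon sample cost. Applying the Huber loss to pairwise differences removes the amplification.

**Limitations.** The results concern synchronous tabular updates and worst-case instances. They are consistent with the COMPASS theorem and do not apply after guidance is switched off. We do not claim that this mechanism explains the poor constant-guidance results in its experiments. The stable replacement still has a biased equilibrium when the scores are imperfect.

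**Future work.** Nonuniform replay changes the relative weights of the TD and auxiliary terms, and its threshold is not determined here. It would also be useful to measure how often amplifying patterns occur along trajectories in trained networks.

## A THEORY DETAILS

Appendices A.1–A.4 prove Theorems 1–4 in order. Throughout, $F$ is globally Lipschitz and $\|C\psi(\cdot)\|_\infty\le2\delta$.

### A.1 An invariant norm

**The constant.** Let $\varphi(m,j)$ be the fraction in (2), with $2\le j\le m-1$, and put $Z=m+\beta j$. Cross-multiplication gives

$$\begin{aligned}
\varphi(m+1,j)\ge\varphi(m,j)&\iff jZ\ge(m+1)(m-j),\\
\varphi(m+1,j+1)\ge\varphi(m,j)&\iff(m+1-j)Z\ge(m+1)(j-1)(1+\beta).
\end{aligned}$$

If both failed, adding the reversed inequalities would give $Z<Z-1-\beta$. Hence $\Lambda_m$ is nondecreasing. Its limit is $1+\max_{x\in[0,1]}2\beta x(1-x)/(1+\beta x)$. The maximum is at $x=1/(1+\sqrt{1+\beta})$, which gives the value in Section 3.

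**The norm.** Fix a state with $k\le m$ actions. Put $W=\Lambda-1$ and $\lambda=\beta/(1+\beta)$. For a set $R$ of $j$ actions and $a\in R$, let $\bar x_R$ be the mean of $x$ over $R$, and define

$$f_{a,R}(x)=\bar x+x_a-\bar x_R,\qquad c_j=\Lambda+\frac{kW}{\beta j},$$

$$\|x\|_*=\max\Big\{\frac{\|x\|_\infty}{\Lambda},\ \max_{R,\,a\in R}\frac{|f_{a,R}(x)|}{c_{|R|}}\Big\}.$$

The coefficients of $f_{a,R}$ sum to 1. The only ones that can be negative are the $j-1$ coefficients equal to $1/k-1/j$. Their absolute values therefore sum to $1+2(j-1)(k-j)/(kj)$, which is at most $c_j$ because $\Lambda\ge\Lambda_k$. Thus

$$\|x\|_*\le\|x\|_\infty\le\Lambda\|x\|_*.\tag{6}$$

**Lemma 1.** Let $D$ be diagonal with entries in $[0,1]$. If $\|x\|_*\le1$ and $\|u\|_\infty\le1$, then $y=\lambda(I-CDC)x+(1-\lambda)u$ satisfies

$$\|y\|_*\le1-\frac{1-\|u\|_\infty}{(1+\beta)\Lambda}.$$

*Proof.* We first show $\|y\|_*\le1$. By symmetry under negation, it suffices to bound the coordinates of $y$ and the values $f_{a,R}(y)$ from above.

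Put $\xi=Cx$ and $z=(I-CDC)x$. Then $\bar z=\bar x$ and

$$z_a=\bar x+(1-D_a)\xi_a+\frac1k\sum_bD_b\xi_b.$$

Let $a^*$ maximize $x$, and write $M=x_{a^*}$. We have $M\le\Lambda$ and $\xi_{a^*}\ge0$.

*Coordinates.* In $z_a-\bar x$, the coefficient of $\xi_a$ lies in $[0,1]$, and every other coefficient lies in $[0,1/k]$. Hence

$$z_a\le\bar x+(\xi_a)_++\frac1k\sum_{b\ne a}(\xi_b)_+\le M+\frac1k\sum_{b\ne a^*}(\xi_b)_+ .$$

Take $R=\{a^*\}\cup\{b:\xi_b\le0\}$ and $j=|R|$. Since $\xi$ sums to zero, the last sum equals $j(\bar x-\bar x_R)=j(f_{a^*,R}(x)-M)$. Therefore

$$z_a\le(1-j/k)M+(j/k)c_j\le\Lambda+W/\beta .$$

It follows that $y_a\le\lambda(\Lambda+W/\beta)+1-\lambda=\Lambda$.

*The other functionals.* For any vector $w$, any set $R$, and $a\in R$,

$$|R|\big(f_{a,R}(w)-\Lambda\big)=\bar w-\Lambda+\sum_{b\in R\setminus\{a\}}(\bar w+w_a-w_b-\Lambda).\tag{7}$$

The number $\bar x+(1-D_a)\xi_a$ lies between $\bar x$ and $x_a$, so it is at most $M$. Using $M\le\Lambda$,

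$$\bar z+z_a-z_b-\Lambda\le M-\Lambda-(1-D_b)\xi_b\le(M-\Lambda-\xi_b)_+ .$$

The last expression vanishes at $b=a^*$. Let $R^*$ consist of $a^*$ and the actions at which it is positive. Applying (7) first to $z$ and then to $x$ gives

$$|R|\big(f_{a,R}(z)-\Lambda\big)\le\bar x-\Lambda+\sum_b(M-\Lambda-\xi_b)_+=|R^*|\big(f_{a^*,R^*}(x)-\Lambda\big)\le\frac{kW}{\beta}.$$

Thus $f_{a,R}(z)\le c_{|R|}$. By (6), the same bound holds for $u$, and so it holds for $y$. This proves $\|y\|_*\le1$.

*The strict gain.* The claim is immediate if $y=0$. Otherwise replace $u$ by

$$u'=u+(1-\|u\|_\infty)\frac{y}{\Lambda\|y\|_*}.$$

By (6), $\|u'\|_\infty\le1$. The new output is a positive multiple of $y$, with norm $\|y\|_*+(1-\lambda)(1-\|u\|_\infty)/\Lambda$. By the first part, this norm is at most 1. ∎

**Proof of Theorem 1.** Since $\psi$ is nondecreasing and 1-Lipschitz, any two vectors $w,w'$ satisfy

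$$\psi(C(w-T))-\psi(C(w'-T))=DC(w-w')$$

for some diagonal $D$ with entries in $[0,1]$.

Let $x=\Pi(y)-\Pi(y')$ and $u=y-y'$. The first-order conditions give $x+\beta CDCx=u$, or equivalently $x=\lambda(I-CDC)x+(1-\lambda)u$. If $\|x\|_*>\|u\|_\infty$, rescaling and Lemma 1 give $\|x\|_*<\|x\|_*$. Hence $\|x\|_*\le\|u\|_\infty$, and (6) proves the amplification bound.

For tables, take the maximum of $\|\cdot\|_*$ over states. Define

$$\Phi(Q)=Q+\frac{F(Q)}{1+\beta}=\lambda\big[Q-C\psi(C(Q-T))\big]+(1-\lambda)BQ.$$

Suppose $\|Q-Q'\|_*=1$. Then $\|BQ-BQ'\|_\infty\le\gamma\Lambda<1$, and Lemma 1 yields

$$\|\Phi(Q)-\Phi(Q')\|_*\le1-\frac{1/\Lambda-\gamma}{1+\beta}.$$

For a general pair, divide the differences by $\|Q-Q'\|_*$ before applying the lemma. Thus $\Phi$ is a contraction and has a unique fixed point.

For $\eta\le1/(1+\beta)$, the map $I+\eta F$ is a convex combination of $I$ and $\Phi$. Its contraction factor is at most $1-\eta(1/\Lambda-\gamma)$. Together with (6), this proves the discrete bound. Letting the Euler step tend to zero proves the bound for (1). ∎

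### A.2 Oscillation in the ring

**Proof of Theorem 2.** Choose $G$ with $\gamma G>\delta+8\beta\delta/(1-\gamma)$.

*Orderings.* By symmetry, $V^*$ depends only on the layer. At a track state, $CQ^*$ is therefore the centered reward vector. This is $-Gv-p/\gamma$ in layer 0 and $-Gv-(1/\gamma-1)p$ elsewhere. By (4), $CT_i=-(G+L_i)v-p/\gamma$. All these vectors are constant within classes and strictly decreasing across them, which proves part 1. At the root, action 1 is optimal with gap $2\beta\delta$.

*Every trajectory reaches the amplifying region.* Let $e=Q-Q^\circ$, and let $b(t)$ be the difference between the auxiliary terms at $Q(t)$ and $Q^\circ$. For almost every $t$,

$$\frac{d}{dt}\|e\|_\infty\le-(1-\gamma)\|e\|_\infty+\|b(t)\|_\infty,\qquad\|b(t)\|_\infty\le4\beta\delta.\tag{8}$$

So $2\|e\|_\infty<\gamma G-\delta$ for all large $t$. From then on, class 0 is greedy at every track state. By (4), the residuals at the root are saturated with the same signs as at $Q^\circ$. So are those of classes 0 and 2 in layers $i\ge1$.

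*Reduced equations.* Three kinds of differences tend to zero.

- States that differ only in their label have equal targets and scores. Convexity of the auxiliary loss gives $\frac{d}{dt}\|w\|_2^2\le-2\|w\|_2^2$ for the difference $w$ of their Q-vectors.
- Two class-1 actions at one state have equal targets and scores. Monotonicity of $\psi$ gives the same inequality for the difference of their values.
- In layer 0, $w=Ce$ satisfies $\dot w=-w-\beta C\psi(w)$, and the same inequality holds.

Let $d_i=V_Q(i,+,0)-V_Q(i,-,0)$. Let $\xi_i^\sigma$ be $\sigma$ times the value of $Ce$ at a fixed class-1 action of $(i,\sigma,0)$. For $1\le i\le n$, equation (1) gives

$$\begin{aligned}
\dot\xi_i^\sigma&=\gamma\rho\,d_{i-1}-\xi_i^\sigma-\beta(1-\theta)\psi(\xi_i^\sigma)+o(1),\\
\dot d_i&=\gamma d_{i-1}-d_i+\beta\theta\big[\psi(\xi_i^+)+\psi(\xi_i^-)\big]+o(1),\\
\dot d_0&=-\gamma d_n-d_0+o(1),\\
\dot\Delta&=\gamma d_n-\Delta+o(1).
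\end{aligned}\tag{9}$$

The last two equations imply $\Delta+d_0\to0$.

*A trajectory converges or changes sign forever.* Suppose $\dot w=f(t)-w-c\psi(w)$ with $c\ge0$. Then $\liminf f\ge0$ implies $\liminf w\ge0$, because $\dot w\ge f-w$ whenever $w<0$. The statement with signs reversed also holds.

Assume $\liminf d_0\ge0$. Applying this observation to (9) layer by layer gives $\liminf\xi_i^\sigma\ge0$ and $\liminf d_i\ge0$ for all $i$. The equation for $d_0$ then gives $\limsup d_0\le0$, so $d_0\to0$.

Applying the observation with both signs now shows that every $d_i$ and $\xi_i^\sigma$ tends to zero. Hence $b(t)\to0$, and (8) gives $Q\to Q^\circ$. The assumption $\limsup d_0\le0$ leads to the same conclusion.

Every trajectory therefore either converges to $Q^\circ$ or satisfies $\liminf\Delta<0<\limsup\Delta$. A constant trajectory cannot do the latter, which proves part 2.

*The equilibrium is unstable.* Near $Q^\circ$, the update is exactly linear, say $\dot e=Je$. Suppose $\operatorname{Re}z>0$ and

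$$(\gamma g(z))^n=-(1+z)/\gamma.\tag{10}$$

Put $w_i=(\gamma g(z))^i$. Define $e=\sigma\mathbf 1$ in layer 0, $e=\sigma\gamma w_{i-1}E(z)$ in layer $i\ge1$, and $e=\gamma w_n(1,-1)/(1+z)$ at the root. Equations (3) and (10) give $Je=ze$.

We show that (10) has such a solution. Since $\gamma g(0)>1$ and $g(z)\to0$ along the positive real axis, there is $z_0>0$ with $\gamma g(z_0)=1$. Choose a closed disc about $z_0$ in the open right half-plane, with no zero of $\gamma g-1$ on its boundary. On this disc,

$$\omega_n(z)=\exp\Big(\frac{\mathrm i\pi+\log((1+z)/\gamma)}{n}\Big)\to1$$

uniformly. By Rouché's theorem, $\gamma g-\omega_n$ has a zero in the disc for all large $n$. This zero solves (10).

Consequently, the set $U$ of real vectors with $\exp(tJ)e\to0$ is a proper subspace. A trajectory that converges to $Q^\circ$ eventually follows the linear equation, so it lies in $Q^\circ+U$ at some integer time. The backward flow maps are Lipschitz and send null sets to null sets. The convergent initializations thus form a null set, which proves part 3.

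*The boundary.* Let $\gamma\Lambda=1$. Take two states $\sigma=\pm$, each with rewards $q+p$ and scores $q-2\delta v$. Classes 0 and 1 stay at the same state, and class 2 switches states. For small $w$, the table $Q(\sigma,\cdot)=q+\sigma\gamma wE(0)$ has values $\sigma w$ and targets $q+p+\sigma\gamma w\chi$. By the definition of $E(0)$, each such table is an equilibrium. ∎

### A.3 Sampling in the ladder

**Proof of Theorem 3.** Set $n=H-3$ and $G=8(1+\beta)\delta$, so $L_i=iG$. Let $M_\pm$ be the ladders with $\zeta=\pm\frac12\Lambda^{-n}$.

*Equilibria.* Put $w_i=\Lambda^i\zeta\delta$, so $|w_i|\le\delta/2$ for $i\le n$. We claim that

$$Q^\dagger(0,\sigma,c)=q+\sigma w_0\mathbf 1,\qquad Q^\dagger(i,\sigma,c)=q+\sigma w_{i-1}E(0),\qquad Q^\dagger(\text{root})=(w_n,-w_n),$$

with the rewards as the values at win and lose.

These vectors differ from $Q^\circ$ by at most $\delta/2$, so their centered residuals differ by at most $\delta$. In layers $i\ge1$, class 1 stays in the quadratic region and the other classes stay saturated. The root also stays saturated. Class 0 remains greedy with margin at least $G-\delta$, and the value in layer $i$ is $\sigma w_i$. The equilibrium equations now follow from the definition of $E(0)$.

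In $M_+$, the root gap of $Q^\dagger$ is $2w_n=\delta$. The optimal value in layer $i$ is a layer constant plus $\sigma\zeta\delta$. Thus class 0 leads in $Q^*$ by at least $G-\delta$, and root action 1 leads by $2\beta\delta+2\zeta\delta$. The gap at win is $2\delta$. This proves the assertions about optimality and margins in part 2.

*Information.* Only transitions out of layer 0 depend on $\zeta$. For one such transition, the KL divergence from its law in $M_\zeta$ to its law in $M_0$ is at most the chi-squared divergence, which is $\zeta^2$. By the chain rule and Pinsker's inequality, any procedure that uses at most $N$ of these transitions satisfies

$$\operatorname{TV}(\mathbb P_\zeta,\mathbb P_0)\le\sqrt{N\zeta^2/2}=\sqrt{N/8}\,\Lambda^{-n}.\tag{11}$$

The equilibria of $M_+$ and $M_-$ differ by $\delta$ at the root. An estimator as in part 1 distinguishes the two ladders with probability at least $3/4$ under each. This requires $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\ge1/2$. The triangle inequality and (11) give $N\ge\Lambda^{2n}/2$.

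*The sampled guided update.* Each sweep moves an entry toward its sampled target minus an auxiliary term of size at most $2\beta\delta$. Starting from zero, the values of win and lose therefore always differ by at most $2\delta+4\beta\delta$.

Two states in the same layer have equal rewards, and their auxiliary terms differ by at most $4\beta\delta$. Induction over layers and sweeps gives, at all times,

$$|d_n|\le2\delta+4\beta\delta(n+2)\le L_{n+1},$$

where $d_n$ is the difference between the track values in layer $n$. Since $n\ge1$, states of layer $n$ that differ only in their label have identical iterates.

Whenever $|\Delta|\le L_{n+1}$, the root residual $(\Delta+jL_{n+1})/2$ is at least $\delta$. The root update then reads

$$\Delta\leftarrow(1-\eta_l)\Delta+\eta_ld_n.$$

This preserves $|\Delta|\le L_{n+1}$, so the recursion holds at every sweep.

In $M_0$, exchanging the samples of the two tracks preserves their joint law and negates the whole sequence $d_n$. It therefore negates $\Delta$. With uniform tie-breaking, root action 1 is selected with probability exactly $1/2$.

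A sweep uses $6m$ transitions out of layer 0. By (11), the probability of selecting action 1 in $M_+$ after $N$ sweeps is at most $\frac12+\sqrt{6mN/8}\,\Lambda^{-n}$. This proves part 2.

*The unguided update.* Put $\varepsilon=\min\{1,2\beta\}\delta/5$. Start at zero, use step size 1 once, and then use a constant $\eta$. After the first sweep, win and lose are exact. All errors relative to $Q^*$ are bounded by some $R_H=O(H\delta)$.

Choose $k_0=O(\eta^{-1}\log H)$ with $(1-\eta)^{k_0}R_H\le\varepsilon/H$. The error of each layer-0 entry is a geometrically decaying initial error plus a weighted sum of independent centered samples. Each sample has range $2\delta$, and the squared weights sum to at most $\eta$.

By Hoeffding's inequality, such a sum exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2/(2\eta\delta^2))$. Take $1/\eta$ to be a sufficiently large multiple of $\log H$. A union bound then controls all $6m$ entries over $Hk_0$ sweeps with probability at least $0.9$.

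The remaining targets are deterministic and nonexpansive in the values of the next layer. On this event, induction bounds the error of layer $i$ by $\varepsilon+(i+1)\varepsilon/H$ from sweep $1+(i+1)k_0$ through sweep $1+Hk_0$. Counting the root as layer $n+1$, all final errors are at most $2\varepsilon$. The margins of $Q^*$ are at least $5\varepsilon$, which proves part 3.

*The upper bound.* Let $\widehat Q$ be the guided equilibrium of the empirical MDP built from $N_0$ samples per pair. We have $\|Q^\dagger\|_\infty\le H(R+2\beta\delta)$. By Hoeffding's inequality and a union bound, with probability at least $3/4$,

$$\|(\widehat P-P)V_{Q^\dagger}\|_\infty\le\tau:=H(R+2\beta\delta)\sqrt{2\log(8S)/N_0}.$$

At stage $h$, Theorem 1 gives

$$\|\widehat Q_h-Q^\dagger_h\|_\infty\le\Lambda\big(\tau+\|\widehat Q_{h+1}-Q^\dagger_{h+1}\|_\infty\big).$$

The total error is at most $H\Lambda^H\tau$, which yields the stated sample size. ∎

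### A.4 Submodular guidance losses

**Proof of Theorem 4.** *Sufficiency.* Suppose $w=x-x'$ attains its maximum at $a$. Then $x\le x'+w_a\mathbf 1$, with equality at $a$. Submodularity and shift invariance give

$$\partial_a\ell(x)\ge\partial_a\ell(x'+w_a\mathbf 1)=\partial_a\ell(x').$$

The reverse inequality holds at a minimum of $w$. Thus the auxiliary term cannot increase an extreme coordinate of the difference between two solutions of (5). Almost everywhere,

$$\frac{d}{dt}\|Q-Q'\|_\infty\le-(1-\gamma)\|Q-Q'\|_\infty.$$

The flow maps at positive times are commuting contractions. They share a unique fixed point, which is globally asymptotically stable. The same comparison, applied to the equation $x+\beta\nabla\ell(x-T)=y$, shows that the guided backup is nonexpansive.

*Necessity.* The gradient of $\ell$ is differentiable almost everywhere. If the off-diagonal entries of its derivative were nonpositive almost everywhere, every mollification of $\ell$ would be submodular, and so would $\ell$.

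Hence a loss that is not submodular has a point $x$ where $A=\nabla^2\ell(x)$ exists and $A_{ab}>0$ for some $a\ne b$. The matrix $A$ is positive semidefinite and $A\mathbf 1=0$.

Put $Y(z)=((1+z)I+\beta A)^{-1}$. The rows of $Y(0)=I-\beta A+O(\beta^2)$ sum to 1, and $Y(0)_{ab}<0$ for small $\beta$. Fix such a $\beta$, and let $\chi\in\{\pm1\}^m$ match the signs of row $a$. Then $[Y(0)\chi]_a>1$. Choose $\gamma<1$ with $\gamma[Y(0)\chi]_a>1$. Since $Y(z)\to0$ as $z\to\infty$, some $z>0$ has $\gamma[Y(z)\chi]_a=1$.

Take two states $\sigma=\pm1$, and let action $c$ lead from $\sigma$ to $\sigma\chi_c$. Let $q$ equal 0 at $a$ and $-1$ elsewhere. At both states, use rewards $q+\beta\nabla\ell(x)$ and scores $q-x$.

The table equal to $q$ at both states is an equilibrium. The vector field is differentiable there, and $e(\sigma,\cdot)=\sigma\gamma Y(z)\chi$ is an eigenvector of its derivative with eigenvalue $z>0$.

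An equilibrium of $\dot e=Je+o(\|e\|)$ is unstable if $J$ has an eigenvalue with positive real part (Coddington & Levinson, 1955, Chapter 13). A globally asymptotically stable equilibrium would have to be this one, so none exists. ∎

**Centered losses.** For $\ell(x)=\sum_ah([Cx]_a)$, put $d_a=h''([Cx]_a)$. For $a\ne b$,

$$\partial_a\partial_b\ell(x)=\frac{\bar d-d_a-d_b}{m}.$$

This is nonpositive whenever $\sup h''\le2\inf h''$. Conversely, take even $m$ and $x=(u,-u,w,-w,\ldots,w,-w)$. Submodularity in the first two coordinates gives $h''(w)\le2h''(u)$ as $m\to\infty$. Since $u$ and $w$ are arbitrary, the condition is necessary. A nonconstant even convex $h$ with bounded derivative has $\inf h''=0<\sup h''$, so it fails the condition.
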